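# Noise-Driven Oscillations of High-Dimensional SGD: Population Inversion, a Momentum Threshold, and Limit Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Does stochastic gradient descent (SGD) end in incoherent fluctuations around a minimum, or in a sustained orbit? We show that both occur, and we locate the boundary between them. We study online heavy-ball SGD on smooth networks with a first layer of fixed width and $d$ Gaussian nuisance inputs whose variances have a smooth density. Training resumes near a nondegenerate minimum where the noise covariance is proportional to the Hessian. The learning rate is fixed and below the edge of stability. We let $d\to\infty$, and then let the momentum $\beta\to1$ with large batches, of size proportional to $d/(1-\beta)^2$.

Barring coincidences among the frequencies, each mode of the remaining parameters has an explicit gain $r$. The resting state is stable if every gain is below one and unstable if some gain exceeds one. When the resonances are simple, we determine the long-time dynamics to leading order in $1-\beta$. From a generic initial offset of order $1-\beta$, exactly the modes with $r>1$ keep oscillating, with amplitude proportional to $\sqrt{r^2-1}$. The weights then approach a limit cycle or a torus. The proof reduces SGD to the Maxwell–Bloch equations of a laser and finds a global Lyapunov function for them.

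## 1 Introduction

A network trained by SGD keeps moving after its loss has converged. Chaudhari and Soatto (2018) proposed that this motion is a limit cycle. Kunin et al. (2021) analyzed it in phase space, with a quadratic loss and noise covariance proportional to the Hessian. They found independent damped oscillators kept in motion by noise, and argued that the resulting currents fill space instead of closing up.

A quadratic loss cannot settle the question, because its modes exchange no energy. Yet the solution of Kunin et al. contains a clue. The position variance is the same in every mode, while the velocity variance grows with the curvature. The *action* of a mode, its energy divided by its frequency, therefore increases with frequency. In thermal equilibrium it would decrease. In optics this reversal is called population inversion, and it is what drives a laser.

We prove that it has the same effect on SGD. Our results concern the discrete algorithm with its actual minibatch noise, in the high-dimensional, large-batch, high-momentum limit of section 4. The paper proceeds as follows:

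1. We describe the phenomenon in a two-neuron network (section 2) and review earlier work (section 3).
2. We derive a deterministic high-dimensional limit of SGD (section 4).
3. We find the threshold at which the resting state loses stability (section 5).
4. For simple resonances, we prove convergence to an explicit cycle or torus above the threshold, to leading order in $1-\beta$ (section 6).
5. We explain this convergence by a modified loss for the oscillation amplitude (section 7).

## 2 Sustained Oscillations in a Two-Neuron Network

Let $\phi(u)=\log(1+e^u)$. Train the network
$$f=\phi(a_1v+w_1\cdot\xi)+\phi(a_2v+w_2\cdot\xi)$$
with the square loss on labels $\phi(bv)+\phi(-bv)+\mathcal N(0,\sigma^2)$. Here $v\sim\mathcal N(0,1)$ is the signal and $\xi\in\mathbb R^d$ is an independent Gaussian input. Choose $b>0$ so that $c=(\mathbb E\tanh^2(bv/2))^{1/2}>1/2$. Let the variances of $\xi$ lie in a compact subinterval of $[1,\infty)$ and have a $C^1$ limiting density that is positive at $(1-c)^{-2}$.

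For a small learning rate $\eta$, full-batch training started near the teacher converges to it. For SGD with batch size $S$, the outcome is decided by
$$r=c_\eta\,\frac{\sigma^2d}{S(1-\beta)^2},\qquad c_\eta\sim\text{const}\cdot\eta^{3/2}\quad(\eta\to0).$$
In the limit we study, $(a_1,a_2)$ comes to rest if $r\le1$. If $r>1$, then $a_1+a_2$ generically settles into an oscillation with amplitude proportional to $(1-\beta)\sqrt{r^2-1}$. This amplitude survives as $d\to\infty$, whereas the quadratic theory predicts fluctuations of order $d^{-1/2}$. Appendix F derives these statements from Theorem 2.

## 3 Related Work

**Limiting dynamics.** Mandt et al. (2016) and Kunin et al. (2021) model the end of training by an Ornstein–Uhlenbeck process. Chaudhari and Soatto (2018) argue for limit cycles from stationary probability currents, and their example prescribes a rotational drift. Blanc et al. (2020) and Li et al. (2022) study noise-induced drift along manifolds of minima, which need not be a gradient flow. Cowsik et al. (2022) add momentum and propose the scaling $1-\beta\sim\eta^{2/3}$. Our mechanism needs no flat directions.

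**High-dimensional limits.** Deterministic descriptions of online SGD go back to Saad and Solla (1995). Rigorous versions include Ben Arous et al. (2022) and Collins-Woodfin et al. (2023). Lee et al. (2022) treat least squares with momentum and proportional batches. Proposition 1 is a simple result of this kind.

**Oscillations from instability.** Deterministic optimizers oscillate at the edge of stability (Cohen et al., 2021) and can have invariant circles and tori beyond it (Loh et al., 2026). Banman et al. (2022) show that covariate shift can drive momentum SGD into parametric resonance. Our data are i.i.d., and the noiseless iteration is stable.

**Lasers.** Amplification by population inversion, the Maxwell–Bloch equations, and their steady states are classical (Lamb, 1964). So is the balance of actions in three-wave interactions (Manley and Rowe, 1956). Steady states of lasers with a broad spectral line can be unstable (Casperson, 1978), so their attraction requires proof.

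## 4 Modeling SGD in High Dimensions

An example consists of a nuisance input $\xi\in\mathbb R^d$ and a variable $\zeta$ holding the informative inputs and the label. The *bulk* weights $W\in\mathbb R^{k\times d}$ connect $\xi$ to the first layer. The *head* $a\in\mathbb R^m$ holds all other parameters, including any later layers. The loss on one example is $\ell(a,u;\zeta)$ with $u=W\xi$. With a fresh batch of size $S$ at each step, $\Theta=(a,W)$ follows
$$\Theta_{t+1}=\Theta_t+\beta(\Theta_t-\Theta_{t-1})-\frac\eta S\sum_{i=1}^S\nabla_\Theta\,\ell(a_t,W_t\xi_{t,i};\zeta_{t,i}).$$
We start from $a_{-1}=a_0$ and $W_{-1}=W_0=0$.

**Assumption 1 (Gaussian Bulk).** *The input $\xi\sim\mathcal N(0,\mathrm{diag}(\lambda_i))$ is independent of $\zeta$. The $\lambda_i$ lie in a compact interval $\Lambda\subset(0,\infty)$. As $d\to\infty$, their empirical law converges to a density $\nu\in C^1(\mathbb R)$, and $d/S\to\delta$. The loss and the law of $\zeta$ do not depend on $d$. The loss is smooth in $(a,u)$, and each derivative is bounded by a polynomial in $(a,u)$ times a function of $\zeta$ with all moments finite.*

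For $u\sim\mathcal N(0,Q)$ independent of $\zeta$, put
$$g(a,Q)=\mathbb E\nabla_a\ell,\qquad A(a,Q)=\mathbb E\nabla_u^2\ell,\qquad B(a,Q)=\mathbb E\,\nabla_u\ell\,\nabla_u\ell^\top.$$

**Proposition 1.** *Under Assumption 1, for each fixed $t$ the head converges in probability, as $d\to\infty$, to the deterministic $a_t$ given by*
$$
\begin{aligned}
a_{t+1}&=a_t+\beta(a_t-a_{t-1})-\eta\,g(a_t,Q_t),\\
w_{t+1}&=w_t+\beta(w_t-w_{t-1})-\eta\lambda A(a_t,Q_t)w_t+\eta\sqrt{\delta\lambda}\;\mathcal N\big(0,B(a_t,Q_t)\big),\\
Q_t&=\int\lambda\,\mathbb E[w_t(\lambda)w_t(\lambda)^\top]\,\nu(\lambda)\,d\lambda .
\end{aligned}\tag{1}
$$
*Here $w_t(\lambda)\in\mathbb R^k$, $w_{-1}=w_0=0$, and the noise is independent across steps.*

From now on $a_t$ denotes the solution of (1).

**Assumption 2 (Noise and Curvature).** *There is $a_*$ with $g(a_*,0)=0$ at which $H=\partial_ag(a_*,0)$ and $A=A(a_*,0)$ are positive definite, and $B(a_*,0)=\sigma^2A$ with $\sigma>0$. Also $\eta\|H\|<3$ and $\eta\|A\|\max\Lambda<3$.*

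The identity $B=\sigma^2A$ is the covariance assumption of Kunin et al., required here only at the minimum. It holds for well-specified regression with independent additive noise. It also holds, with $\sigma=1$, for well-specified cross-entropy. The bound on $\eta$ keeps us below the edge of stability $2(1+\beta)\approx4$.

We fix $\eta$, a number $\tau>0$ and a vector $x_0$, and let $\varepsilon\to0$ with
$$\beta=1-\varepsilon,\qquad \frac{\eta\sigma^2\delta}{2(1-\beta)^2}=\tau,\qquad a_0=a_*+\varepsilon x_0 .$$
Write $x_t=(a_t-a_*)/\varepsilon$. We say that a quantity converges *at late times* if it converges along every sequence with $\varepsilon\to0$ and $\varepsilon t\to\infty$. No upper bound is placed on $t$.

## 5 Resonances Set a Sharp Momentum Threshold

Let $(h_j,e_j)$ be the eigenpairs of $H$. Use an orthonormal eigenbasis of $A$, with eigenvalues $\rho_p$, as coordinates on $\mathbb R^k$. The head and bulk frequencies lie in $(0,2\pi/3)$ and are defined by
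$$2-2\cos\Omega_j=\eta h_j,\qquad 2-2\cos\omega_p(\lambda)=\eta\lambda\rho_p .$$
To leading order, bulk mode $p$ has stationary variance $\varepsilon\tau/\cos^2(\omega_p/2)$. For small $\eta$, this is the isotropy found by Kunin et al. Its action is proportional to
$$\Gamma_p(\lambda)=\tau\tan(\omega_p/2)=\tau\lambda\,\omega_p'(\lambda),\tag{2}$$
which increases with frequency.

The head and the bulk interact through the third derivatives $T^j=\partial_{e_j}A(a_*,0)$. One effect is a static shift of the head to
$$\bar x=-\sum_j\frac{\operatorname{tr}(T^j\bar Q)}{2h_j}\,e_j,\qquad \bar Q=\operatorname{diag}\left(\int\frac{\tau\lambda\nu(\lambda)}{\cos^2(\omega_p/2)}\,d\lambda\right).$$
The shift builds up with the bulk variance, in proportion to $n(\varepsilon t)$, where $n(s)=1-e^{-s}$.

The other effect is resonant. A *resonance* of mode $j$ is a tuple $R=(j,p,q,\varsigma,\lambda_R)$ with $\rho_p\ge\rho_q$, $\varsigma=\pm1$, $\lambda_R\in\Lambda$, $T^j_{pq}\ne0$, and
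$$\Omega_j=\omega_p(\lambda_R)-\varsigma\,\omega_q(\lambda_R).$$
We call it a *difference* resonance if $\varsigma=1$ and a *sum* resonance if $\varsigma=-1$. Since $\lambda$ ranges over an interval, resonances require no tuning.

**Assumption 3 (No Coincidences).** *The matrices $H$ and $A$ have simple eigenvalues. For all $j,l,l'$ we have $\Omega_j\ne\Omega_l+\Omega_{l'}$. Different resonances have different $\lambda_R$.*

By (2) there are finitely many resonances. Evaluating at $\lambda=\lambda_R$, define the coupling and the gain
$$\gamma_R=\frac{\eta\lambda\,T^j_{pq}}{2\sqrt{\sin\omega_p\sin\omega_q}},\qquad r_R=\varsigma\,\frac{2\pi\tau\lambda\nu(\lambda)\,\gamma_R^2}{(1+\mathbf 1_{p=q})\sin\Omega_j}.\tag{3}$$
Let $r_j$ be the sum of $r_R$ over the resonances of mode $j$. Difference resonances amplify because $\Gamma_p>\Gamma_q$, and sum resonances damp.

**Theorem 1 (Threshold).** *Under Assumptions 1–3 there is $c_0>0$ such that:*

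*(a) If $r_j<1$ for all $j$ and $|x_0|\le c_0$, then $x_t\to\bar x$ at late times.*

*(b) Suppose $r_j>1$ and $\langle x_0,e_j\rangle\neq0$ for some $j$. However small $x_0$ is, there is $s_0$ such that, for all small $\varepsilon$, $|x_t-n(\varepsilon t)\bar x|\ge c_0$ at some $t\le s_0/\varepsilon$.*

Each gain is proportional to $\sigma^2d/(S(1-\beta)^2)$. The bulk variance is proportional to $\sigma^2 d/(S(1-\beta))$. Two runs with the same bulk variance can therefore lie on opposite sides of the threshold. In the example of section 2, the threshold has the form $1-\beta\approx\text{const}\cdot\eta^{3/4}\sigma\sqrt{d/S}$.

## 6 Above the Threshold, SGD Approaches a Cycle or a Torus

To follow the instability to its end, we make one further assumption.

**Assumption 4 (Simple Resonances).** *There is no sum resonance, and each mode has at most one difference resonance.*

This holds, for example, whenever $k=2$ and all head frequencies are below twice the lowest bulk frequency. Write $\gamma_j$ for the coupling of the resonance of mode $j$, if it has one.

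**Theorem 2 (Limit Cycles and Tori).** *Under Assumptions 1–4, let $\tau>0$ be arbitrary. Let $x_0$ be any vector with $\langle x_0,e_j\rangle\ne0$ for each $j$ with $r_j>1$. For small $\varepsilon$ and all $t\ge0$,*
$$x_t=n(\varepsilon t)\,\bar x+\sum_j2\operatorname{Re}\big(Z_{j,t}e^{i\Omega_jt}\big)\,e_j,\qquad |Z_{j,t+1}-Z_{j,t}|\le C\varepsilon .$$
*At late times,*
$$2|Z_{j,t}|\longrightarrow\begin{cases}0,& r_j\le1,\\[2pt] \sqrt{r_j^2-1}\,/\,|\gamma_j|,& r_j>1.\end{cases}$$

Thus the phase space point $(x_t,x_{t-1})$ approaches a product of ellipses, one for each mode above threshold. On the $j$th ellipse it rotates by $\Omega_j+O(\varepsilon)$ per step. The ellipses do not depend on $x_0$.

One active mode gives a limit cycle, the behavior proposed by Chaudhari and Soatto. As $\tau$ grows, further modes with positive gain switch on. If their frequencies and $2\pi$ are rationally independent, Kronecker's theorem shows that long stretches of the orbit become dense in the torus as $\varepsilon\to0$. This is a coherent version of the space-filling motion expected by Kunin et al. Appendix F gives networks with tori of every dimension.

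## 7 Understanding the Oscillations via a Modified Loss

On the slow time $s=\varepsilon t$, the bulk modes near a resonance obey the Bloch equations
$$P'=-(1+i\Delta)P+EN,\qquad N'=1-N-\varsigma\operatorname{Re}(\bar EP).\tag{4}$$
Here $E(s)\in\mathbb C$ is the rescaled head amplitude and $\Delta\in\mathbb R$ is the detuning. The variable $P(s,\Delta)$ is the correlation of the two bulk modes, and $N(s,\Delta)$ is the normalized difference or sum of their actions.

We use (4) in two settings. In the *forward* setting, time starts at $0$ with $P=N=0$, and $n(s)=1-e^{-s}$. In the *ancient* setting, time starts at $-\infty$, we take the bounded solution, and $n\equiv1$. The nonlinear part of the bulk's response is
$$\mathcal C[E](s)=\frac1\pi\int_{\mathbb R}\int^s e^{-(1+i\Delta)(s-u)}E(u)\,\big(N(u,\Delta)-n(u)\big)\,du\,d\Delta .$$

**Proposition 2 (Amplitude Equation).** *Under Assumptions 1–3, fix $K>0$. If there is a sum resonance, take $K$ sufficiently small. Let $t_*$ be the first step at which $\max_j|Z_{j,t}|>K$. For small $\varepsilon$ and $t<t_*$ we have $|Z_{j,t+1}-Z_{j,t}|\le C\varepsilon$. Every subsequential limit of $Z$ as a function of $s$, up to this exit time, solves*
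$$Z_j'=\Big(\frac{r_jn-1}2+i\kappa_j\Big)Z_j+\sum_{R\text{ of mode }j}\frac{r_R}{4\gamma_R}\,e^{i\vartheta_R}\,\mathcal C[E_R],\qquad E_R=2\gamma_Re^{-i\vartheta_R}Z_j,\tag{5}$$
*in the forward setting. Here $\kappa_j$ and $\vartheta_R'$ are real affine functions of $n$, determined by the model. Limits taken after shifting time by $t_\varepsilon\le t_*$, with $\varepsilon t_\varepsilon\to\infty$, solve (5) in the ancient setting.*

Under Assumption 4 each mode has at most one field $E$. A constant frequency shift of $E$ can be removed by translating $\Delta$. Equation (5) then becomes
$$E'=-\tfrac12E+i\kappa(1-n)E+\tfrac r2\big(nE+\mathcal C[E]\big),\qquad\varsigma=1,\tag{6}$$
with a real constant $\kappa$. Its behavior is governed by the modified loss
$$\Psi(E)=\tfrac14\big(|E|^2+1-r^2\big)^2 .$$
This function has a single minimum for $r\le1$ and a circle of minima for $r>1$.

**Theorem 3 (Modified Loss).** *Let $r>0$, and put $E_*=\sqrt{\max(r^2-1,0)}$.*

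*(a) Along every bounded ancient solution of (6) there is a bounded quantity $\mathcal V\ge0$, defined in (14), such that*
$$\frac{d}{ds}\Big(\tfrac12\mathcal V+|E'|^2+\Psi(E)\Big)=-\mathcal V-3|E'|^2 .$$
*Such a solution has $|E|\le\sqrt2E_*$. If $\inf|E|>0$, then $|E|\equiv E_*$.*

*(b) Forward solutions are bounded in terms of $r$, $\kappa$ and $|E(0)|$. If $E(0)\ne0$ or $r\le1$, then $|E(s)|\to E_*$ as $s\to\infty$.*

## 8 Discussion

**Significance.** Noise proportional to the Hessian produces the isotropic state of Kunin et al. In a nonlinear network, that state can also power a coherent oscillation. This happens at arbitrarily small bulk variance, with i.i.d. data, and at a minimum that is stable without noise. The gain (3) says when.

**Originality.** The high-dimensional limit and the use of averaging follow established methods. The laser equations and their steady states are classical. The new contributions are the threshold for SGD, the reduction to (5) with control at all times, and the resulting convergence theorem. We have not found the Lyapunov function of Theorem 3 in the literature. It uses the fact that momentum damps the head and the bulk equally.

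**Limitations.** The theorems describe (1), which SGD follows for any fixed number of steps as $d\to\infty$. They locate $a_t$ up to an error $o(1-\beta)$, and we do not construct an exactly invariant torus at fixed $\beta$. We assume large batches, a nondegenerate minimum, and a start close to it. Without Assumption 4 we determine the threshold but not the final state.

## A The High-Dimensional Limit

*Proof of Proposition 1.* Let $\Sigma=\mathrm{diag}(\lambda_i)$, and let $V_t\in\mathbb R^{2k\times d}$ stack $W_t$ and $W_{t-1}$. We show by induction that the head converges in probability and that, for every continuous $h$,
$$V_t\,h(\Sigma)V_t^\top\to\int h(\lambda)\operatorname{Cov}\big[(w_t,w_{t-1})\big]\,\nu(\lambda)\,d\lambda$$
in probability. Condition on the past. By the induction hypothesis we may assume that the head and $\|V_t\|_F$ are bounded.

The vector $W_t\xi$ is Gaussian with covariance $Q=W_t\Sigma W_t^\top\to Q_t$. The head gradient has mean $g(a,Q)$ and variance $O(1/S)$, which gives the first line of (1).

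By Gaussian integration by parts, the bulk gradient has mean $A(a,Q)W_t\Sigma$. Its fluctuation is $Y=S^{-1}\sum_iY_i$, where the $Y_i$ are independent centered copies of $\nabla_u\ell\,\xi^\top$. The cross term $V_th(\Sigma)Y^\top$ has variance $O(1/S)$.

In $Yh(\Sigma)Y^\top$, the terms with $i\ne i'$ have mean zero and total variance $O(d/S^2)$. This follows from Hölder's inequality and $\mathbb E(\xi^\top h(\Sigma)\xi')^4=O(d^2)$. Also $\xi^\top h(\Sigma)\xi/d\to\int\lambda h\nu$ in $L^2$, so the terms with $i=i'$ sum to $\delta B(a_t,Q_t)\int\lambda h\nu+o(1)$. The mean update of a column is linear, with coefficients affine in $\lambda_i$, so the induction closes. ∎

Gaussian interpolation gives $\partial_Q\mathbb E=\frac12\mathbb E\nabla_u^2$. Hence $g,A,B$ are smooth up to $Q=0$, and $\partial_Qg_j(a_*,0)=\frac12T^j$.

## B Estimates for the Bloch Equations

In this appendix, norms are taken in $\Delta$.

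**Lemma 1.** *Let $E$ be $L$-Lipschitz with $|E|\le K$, where $K\le1/4$ if $\varsigma=-1$. In either setting, with $C=C(K)$:*

1. *$|P|,|N|,\|P\|_2,\|N-n\|_2\le C$, and $\|(N-n)(s)\|_1\le C\sup_{u\le s}|E(u)|^2$. Hence $|\mathcal C[E](s)|\le C\sup_{u\le s}|E(u)|^3$.*
2. *$|P|\le C(1+L)/(1+|\Delta|)$ and $|N-n|\le C(1+L)^2/(1+\Delta^2)$.*
3. *The function $P_1=(1+i\Delta)P-nE$ satisfies $\|P_1\|_2\le C(1+L)$.*
4. *$\operatorname{Re}(\bar EP)$ and $(N-n)'$ are bounded in $L^1$, and $\mathcal C[E]$ is Lipschitz. Moreover $\int_{-M}^MP\,d\Delta\to\pi(nE+\mathcal C[E])$ as $M\to\infty$.*
5. *For fixed $K$ and $L$, $\mathcal C$ is continuous under locally uniform convergence of $E$. This includes shifted forward histories converging to an ancient one.*

*Proof.* The undamped system
$$P'=-i\Delta P+EN,\qquad N'=-\varsigma\operatorname{Re}(\bar EP)$$
preserves $\varsigma|P|^2+N^2$. Its propagator from $u$ to $s$ has norm at most $e^{(s-u)/4}$. Let $(P^u,N^u)$ be its solution started from $(0,1)$ at time $u$, and put $X^u=(P^u,N^u-1)$. Then
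$$(P,N-n)(s)=\int^se^{-(s-u)}X^u(s)\,du,\qquad |N^u-1|\le\tfrac12|X^u|^2 .$$
Let $y(s)=\int_u^se^{-i\Delta(s-u')}E(u')\,du'$. The difference $X^u-(y,0)$ solves the undamped system with a source of size at most $K|y|$. Therefore
$$|X^u(s)|\le|y(s)|+Ke^{(s-u)/4}\int_u^s|y| .$$
Plancherel's theorem gives $\|y\|_2^2\le2\pi(s-u)\sup|E|^2$. Integration by parts gives $|y|\le C(1+L)(1+s-u)/(1+|\Delta|)$. These bounds prove parts 1 and 2.

The derivative of $(P,N-n)$ solves the damped linear system with source
$$\big((nE)',\,0\big)+\big(E'(N-n),\,-\varsigma\operatorname{Re}(\bar E'P)\big),$$
and it vanishes initially in the forward setting. The second term is $O(L)$ in $L^2$. The first does not depend on $\Delta$, and the Plancherel comparison above applies to it. Thus $\|P'\|_2\le C(1+L)$. Since $P_1=E(N-n)-P'$, part 3 follows.

Next,
$$\operatorname{Re}(\bar EP)=\frac{n|E|^2}{1+\Delta^2}+\operatorname{Re}\frac{\bar EP_1}{1+i\Delta}$$
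is bounded in $L^1$, and hence so is $(N-n)'$. It follows that $E(N-n)$ is Lipschitz in time with values in $L^1$, so $\mathcal C[E]$ is Lipschitz.

Split $P=P^{\rm lin}+P^{\rm nl}$ according to the sources $nE$ and $E(N-n)$ in (4). The integral of $P^{\rm nl}$ is $\pi\mathcal C[E]$. The symmetric integral of $P^{\rm lin}$ tends to $\pi nE$, by Fourier inversion at a jump. This proves part 4.

For part 5, $N$ converges at each $\Delta$ by the integral representation above, and part 2 gives domination. ∎

## C Deriving the Amplitude Equation

This appendix proves Proposition 2. Constants may depend on $K$ and on the model, but not on $t$, $\varepsilon$ or $\lambda$. We write $\|\cdot\|$ for the norm of $L^2(\Lambda,d\lambda)$.

### C.1 Amplitudes

Suppose $y_{t+1}-2\cos\omega\,y_t+y_{t-1}=f_t$. Define the *amplitude* $z_t$ of $y$ by $y_t=2\operatorname{Re}(z_te^{i\omega t})$ and $y_{t-1}=2\operatorname{Re}(z_te^{i\omega(t-1)})$. Then
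$$z_{t+1}-z_t=\frac{f_te^{-i\omega t}}{2i\sin\omega}.\tag{7}$$

Put $n_t=n(\varepsilon t)$, $\tilde x_t=x_t-n_t\bar x$ and $\tilde Q_t=Q_t/\varepsilon-n_t\bar Q$. Let $Z_{j,t}$ be the amplitude of $\tilde x_{j,t}$ at frequency $\Omega_j$. In particular $Z_{j,0}=x_{0,j}/(1+e^{-i\Omega_j})+O(\varepsilon)$.

We work up to time $t_*$. We provisionally assume $|\tilde Q_t|\le\varepsilon^{1/4}$, which C.2 verifies by induction. Taylor expansion of (1) gives the force on $\tilde x_j$:
$$f_{j,t}=-\varepsilon(\tilde x_{j,t}-\tilde x_{j,t-1})-\tfrac\eta2\operatorname{tr}(T^j\tilde Q_t)+\varepsilon\,\mathcal Q_j(x_t,Q_t/\varepsilon)+O(\varepsilon^2),\tag{8}$$
where $\mathcal Q_j$ is a real quadratic form. Hence
$$|Z_{t+1}-Z_t|\le C(\varepsilon+|\tilde Q_t|).\tag{9}$$
Similarly $B(a_t,Q_t)=\sigma^2A+O(\varepsilon)$ and $A(a_t,Q_t)=A+\varepsilon V_t$. The matrix $V_t$ is symmetric, and for a fixed symmetric $\bar A$,
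$$V_t=\sum_j\tilde x_{j,t}T^j+n_t\bar A+O(\varepsilon+|\tilde Q_t|).\tag{10}$$

Let $z_p$ be the amplitude of $\sqrt{\sin\omega_p}\,w_p$. By (7), its increment apart from noise is
$$-\frac\varepsilon2\Big(1-i\tan\frac{\omega_p}2\Big)z_p+\varepsilon\psi_pe^{-2i\omega_pt}\bar z_p+i\varepsilon\sum_q\frac{\eta\lambda V_{t,pq}}{2\sqrt{\sin\omega_p\sin\omega_q}}\big(z_qe^{i\omega_qt}+\bar z_qe^{-i\omega_qt}\big)e^{-i\omega_pt},\tag{11}$$
with $\psi_p(\lambda)$ bounded. Up to $O(\varepsilon^3)$, the noise adds $\varepsilon^2\Gamma_p$ to $\mathbb E|z_p|^2$, adds $-\varepsilon^2\Gamma_pe^{-2i\omega_pt}$ to $\mathbb Ez_p^2$, and leaves moments with $p\ne q$ unchanged.

Insert (10) into (11). Apart from the error term in (10), the coefficients are finite sums of *harmonics* $\varepsilon b_t\psi(\lambda)e^{it\theta(\lambda)}$, with $b\in\{1,n,Z_j,\bar Z_j\}$. Those with $\theta\equiv0$ contribute $\varepsilon(-\frac12+i\mu_p)z_p$, where $\mu_p(\lambda,n)$ is real, smooth in $\lambda$, and affine in $n$. All other phases satisfy $|\theta|<2\pi$ and vanish only at resonances.

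For a resonance $R$, let $\theta_R=\Omega_j-\omega_p+\varsigma\omega_q$, and let $\gamma(\lambda)$ be the coupling in (3) with $\lambda$ free. The harmonics of $R$ are:

| | increment of $z_p$ | increment of $z_q$ |
|---|---|---|
| $\varsigma=1$ | $i\varepsilon\gamma Z_je^{it\theta_R}z_q$ | $i\varepsilon\gamma\bar Z_je^{-it\theta_R}z_p$ |
| $\varsigma=-1$ | $i\varepsilon\gamma Z_je^{it\theta_R}\bar z_q$ | $i\varepsilon\gamma Z_je^{it\theta_R}\bar z_p$ |

When $p=q$ there is only one such term. Choose smooth cutoffs $\chi_R$, equal to one near $\lambda_R$, with small disjoint supports.

Let $F_t$ list the moments $\mathbb Ez_p\bar z_q$, $\mathbb Ez_pz_q$ and $\mathbb E\bar z_p\bar z_q$, divided by $\varepsilon$. A component $c$ has frequency $\varphi_c=\omega_p-\omega_q$, $\omega_p+\omega_q$ or $-\omega_p-\omega_q$, respectively. Call it *diagonal* if $\varphi_c\equiv0$, and a *coherence* otherwise. By (2), $|\varphi_c'|$ is bounded below for every coherence.

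Let $\Gamma$ have diagonal components $\Gamma_p$ and no coherences, and put $X_t=F_t-n_t\Gamma$. Each entry of $\tilde Q_t$ has the form $\sum_c\int o_c\,e^{it\varphi_c}X_{c,t}\,\nu\,d\lambda$. The weights $o_c$ are smooth, real, and equal for conjugate components. From (11),
$$X_{t+1}=(I+\varepsilon\mathcal A_t)X_t+\varepsilon\mathcal S_t+O(\varepsilon^2),\qquad X_0=0.\tag{12}$$
Here $I+\varepsilon\mathcal A_t$ is the exact action of the noiseless step on second moments.

The source $\mathcal S_t$ has no diagonal component. Indeed, noise and damping account for the growth of $n_t\Gamma_p$, and $V_t$ does not change $\mathbb E|z_p|^2$ to first order when $F$ is diagonal. For a coherence $c$ with indices $p,q$,
$$\mathcal S_{c,t}=e^{-it\varphi_c}\big(i\,v_c\,n_tV_{t,pq}+\psi_c+\hat\psi_cn_t\big).\tag{13}$$
The functions $v_c,\psi_c,\hat\psi_c$ of $\lambda$ are smooth. The function $v_c$ is real and changes sign under conjugation of $c$.

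### C.2 A First Bound

The propagator of (12) from step $u$ to step $t$ has norm at most $Ce^{-\varepsilon(t-u)/2}$.

To see this, fix $\lambda$. In (11), keep the harmonics with $\theta\equiv0$, and keep those of $R$ if $\lambda\in\operatorname{supp}\chi_R$. Every other harmonic has $|e^{i\theta}-1|$ bounded below. Remove it by subtracting from $z$ the same term divided by $e^{i\theta}-1$. This change of variables is $I+O(\varepsilon)$, and by (9) the remaining error is $O(\varepsilon^{5/4})|z|$ per step. The kept operator is $\varepsilon$ times the sum of $-\frac12I$, a skew operator, and, at a sum resonance, an operator of norm $O(K)$. The new variable therefore contracts by $1-\varepsilon/4$ per step. Passing to second moments gives the bound.

We next bound the response to a single coherent source.

**(★)** *A source $\varepsilon b_t\psi(\lambda)e^{-it\varphi_c}$ in a coherence $c$, with $b_t$ any bounded scalar sequence and $\psi$ bounded, produces a response of norm $O(\sqrt\varepsilon)$.*

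Indeed, let $y_t=\varepsilon\psi\sum_{u<t}(1-\varepsilon)^{t-1-u}b_ue^{-iu\varphi_c}$. Parseval's identity in the variable $\varphi_c$ gives $\|y_t\|\le C\sqrt\varepsilon$. The response minus $y_t$ has source $\varepsilon(\mathcal A_t+I)y_t$, and the propagator bound applies.

By (13) and (★), $\|X_t\|\le C\sqrt\varepsilon$, so $|\tilde Q_t|\le C\sqrt\varepsilon$. This uses the provisional hypothesis only at earlier steps, and so verifies it. By (9), the linear interpolation of $Z$ in slow time has Lipschitz constant $O(\varepsilon^{-1/2})$.

### C.3 Isolating the Resonances

For each $R$, define
$$\vartheta_R(s)=\int_0^s(\mu_p-\varsigma\mu_q)(\lambda_R,n(u))\,du,\qquad D=\Gamma_p-\varsigma\Gamma_q .$$
Define $E_R$ from the interpolated $Z_j$ as in (5). Solve (4) with this field, and evaluate at $s=\varepsilon t$ and $\Delta=\theta_R(\lambda)/\varepsilon$. Let $X^R_t$ have the following components, and no others:

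- the coherence of frequency $\omega_p-\varsigma\omega_q$ equals $-\frac i2\varsigma D\chi_RP\,e^{i(t\theta_R+\vartheta_R)}$, and the conjugate coherence is its conjugate;
- the diagonal component $p$ equals $\frac12D\chi_R(N-n)$;
- the diagonal component $q$ equals $-\frac\varsigma2D\chi_R(N-n)$.

The last two formulas agree when $p=q$. By Lemma 1, $X^R$ is bounded and $\|X^R\|=O(\sqrt\varepsilon)$. Its increments are $O(\varepsilon)$ pointwise.

We claim that $X^{\rm rem}=X-\sum_RX^R$ satisfies $\|X^{\rm rem}_t\|\le C\varepsilon$.

Call a source *negligible* if it is a finite sum of terms of three types:

- terms of norm $O(\varepsilon^2)$;
- sources as in (★), multiplied by $\sqrt\varepsilon$;
- differences $\varepsilon(Y_{t+1}-Y_t)$ with $Y$ bounded.

Each type produces a response of norm $O(\varepsilon)$. For the third, subtract $\varepsilon Y_t$ from the response.

Now consider a term $\varepsilon b_t\psi e^{it\theta}y_t$ with $|\psi|\le C|e^{i\theta}-1|$ on the support of $y$. Suppose that $b$ is bounded with increments $O(\sqrt\varepsilon)$. Suppose also that either $y$ is a component of some $X^R$, or $y=1$ and the term has the form in (★). Such a term is negligible. With $\tilde\psi=\psi/(e^{i\theta}-1)$ and $Y_t=\tilde\psi b_ty_te^{it\theta}$, it equals
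$$\varepsilon(Y_{t+1}-Y_t)-\varepsilon\tilde\psi\,e^{i(t+1)\theta}(b_{t+1}y_{t+1}-b_ty_t).$$
The last term is of the first type when $y$ comes from $X^R$, and of the second type when $y=1$.

Substitute $\sum_RX^R$ into (12). On taking second moments, the harmonics in the table and those with $\theta\equiv0$ give (4), except for the following discrepancies.

1. Nonresonant sources, and oscillating harmonics acting on $X^R$ that do not belong to $R$, have phases bounded away from $2\pi\mathbb Z$. They are negligible by the preceding paragraph.
2. The harmonics of $R$ have coefficient $\gamma(\lambda)$. Integrating (4) over one step gives $\gamma_R(e^{i\theta_R}-1)/(i\theta_R)$ or its conjugate instead, multiplied by $\chi_R$ in the source. The difference is $O(|\theta_R|)$, so it is negligible in the same way.
3. The interpolation of $Z$ within a step, and the error in (10), produce scalar coefficients of size $O(\varepsilon^{3/2})$. These multiply either a coherent source or $X^R$, and are negligible.
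4. Freezing $\mu_p-\varsigma\mu_q$ at $\lambda_R$ leaves a term $O(\varepsilon|\theta_RP|)=O(\varepsilon^2|\Delta P|)$. Lemma 1(3), with $L=O(\varepsilon^{-1/2})$ and $d\lambda\asymp\varepsilon\,d\Delta$, gives $\|\Delta P\|\le C$.

All other errors are $O(\varepsilon^2)$ pointwise. This proves the claim.

It remains to bound the contribution of $X^R$ to $\tilde Q_t$. The diagonal components and $P^{\rm nl}$ contribute $O(\varepsilon)$, by the $L^1$ bound in Lemma 1(1). The contribution of $P^{\rm lin}$ is $\varepsilon$ times a phase times
$$\int m(\varepsilon\Delta)P^{\rm lin}\,d\Delta=\int_0^\infty e^{-\varepsilon u}(nE_R)(s-\varepsilon u)\,\hat m(u)\,du,$$
plus its conjugate. Here $m$ is a real, compactly supported $C^1$ weight, $\hat m(u)=\int m(\theta)e^{-i\theta u}d\theta$, and $nE_R$ is extended by zero to negative times. Since $\hat m\in L^1$, the integral is bounded.

Thus $\tilde Q_t=O(\varepsilon)$, and (9) gives the Lipschitz bound of Proposition 2.

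### C.4 Passing to the Limit

Take a locally uniformly convergent subsequence, after a time shift if desired. Sum (7) and (8) over an interval of slow time. A term with an equicontinuous slow amplitude and a frequency other than $\Omega_j$ averages to zero. We examine the remaining terms.

**Damping and quadratic terms.** Damping contributes $-\frac12(1-i\tan(\Omega_j/2))Z_j$. By Assumption 3, the only surviving part of $\mathcal Q_j$ is a real multiple of $nZ_je^{i\Omega_jt}$. By (7), a force of this form only adds to $\kappa_j$.

**The resonant part.** The diagonal components of $X^R$ give slowly varying forces, by Lemma 1(4), and these average to zero. The coherences survive only if $R$ belongs to mode $j$. They then contribute
$$\frac{\varsigma\,e^{i\vartheta_R}}{2(1+\mathbf 1_{p=q})\sin\Omega_j}\int m(\varepsilon\Delta)P\,d\Delta,\qquad m(\theta_R(\lambda))=\frac{\chi_R\,\nu\,\gamma\,D}{|\theta_R'|},$$
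to $Z_j'$. By (2), $|\theta_R'|=D/(\tau\lambda)$, so $m(0)=\tau\lambda_R\nu(\lambda_R)\gamma_R$.

By C.3 and Lemma 1(2, 5), the integral tends to
$$nE_R\int_0^\infty\hat m+\pi m(0)\,\mathcal C[E_R].$$
Since $m$ is real, $\operatorname{Re}\int_0^\infty\hat m=\pi m(0)$. This gives the terms containing $r_R$ in (5). The imaginary part adds to $\kappa_j$.

**The remainder.** Delete a small neighborhood $\mathcal U$ of the finitely many $\lambda$ at which some $\varphi_c$ equals some $\pm\Omega_l$. Since $\|X^{\rm rem}\|\le C\varepsilon$, the deleted set contributes $O(|\mathcal U|^{1/2})$ to $Z_j'$.

Off $\mathcal U$, the whole of $X$ is $O(\varepsilon)$ in $L^2$, by Lemma 1(2). Hence $X_{t+1}-X_t=\varepsilon\mathcal S_t+O(\varepsilon^2)$ there. Put $\theta=\Omega_j-\varphi_c$. By (13) and summation by parts, the part of $e^{it\varphi_c}X_{c,t}/\varepsilon$ at frequency $\Omega_j$ converges weakly in slow time to
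$$\frac{i\,v_cT^j_{pq}}{e^{i\theta}-1}\,nZ_j=\tfrac12v_cT^j_{pq}\big(\cot\tfrac\theta2-i\big)\,nZ_j .$$
The terms with $-i$ cancel between conjugate components, which have equal $o_c$ and opposite $v_c$.

By Lemma 1(3), $P/\varepsilon\to nE_R/(i\theta_R)$ in $L^2$ off $\mathcal U$. For a resonance of mode $j$, the corresponding limit for $X^R$ is therefore $-\varsigma D\chi_R\gamma_R\,nZ_j/\theta_R$. This is a real multiple of $nZ_j$. Subtracting it removes the pole of the cotangent, because $v_cT^j_{pq}=-\varsigma D\gamma$ by (11).

Letting $\mathcal U$ shrink, we find that $X^{\rm rem}$ exerts an averaged force that is a fixed real multiple of $\varepsilon nZ_je^{i\Omega_jt}$. It only adds to $\kappa_j$. This proves Proposition 2. ∎

## D A Lyapunov Function for the Amplitude Equation

*Proof of Theorem 3.* Put $\alpha=1-n$, which equals $e^{-s}$ in the forward setting and $0$ in the ancient one. On any interval where $E$ and its history are bounded, (6) and Lemma 1 show that $E$ and $E'$ are Lipschitz.

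**Balance of actions.** Let $\Pi=nE+\mathcal C[E]$ and $M=\frac1\pi\int(n-N)\,d\Delta$. Since $N^u\le1$ in the proof of Lemma 1, we have $N\le n$. By Lemma 1(4) and (6),
$$M'+M=\operatorname{Re}(\bar E\Pi),\qquad(|E|^2)'+|E|^2=r\operatorname{Re}(\bar E\Pi).$$
Hence
$$|E|^2=rM+\alpha|E(0)|^2,\qquad M\ge0 .$$

**The Lyapunov function.** Let $G=(nE)'+nE=nE'+E$, and define
$$U=(\Delta^2+r^2)P+i\Delta nE-G,\qquad Y=(\Delta^2+r^2)(N-n).$$
Direct substitution in (4) gives
$$U'=-(1+i\Delta)U+EY+r^2nE-G-G',\qquad Y'=-Y-\operatorname{Re}(\bar EU)-\operatorname{Re}(\bar EG).$$
This is a damped rotation with forcing that does not depend on $\Delta$. In the forward setting it starts from $(-E(0),0)$. So $U$ and $Y$ are bounded uniformly in $\Delta$.

Let $\langle\cdot\rangle$ denote the mean under the Cauchy density $r/(\pi(\Delta^2+r^2))$, and set
$$\mathcal V=\big\langle|U-\langle U\rangle|^2+(Y-\langle Y\rangle)^2\big\rangle .\tag{14}$$
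Lemma 1(4), equation (6) and the balance of actions give
$$J:=\langle U\rangle=r\Pi-G=(1+\alpha)E'-2i\kappa\alpha E,\qquad\langle Y\rangle=-|E|^2+\alpha|E(0)|^2 .$$
The rotation terms cancel in the derivative of $|U|^2+Y^2$, so
$$\tfrac12\langle|U|^2+Y^2\rangle'=-\langle|U|^2+Y^2\rangle+\operatorname{Re}\big[\bar J(r^2nE-G-G')\big]-\langle Y\rangle\operatorname{Re}(\bar EG).$$
Subtract the derivative of $\frac12(|J|^2+\langle Y\rangle^2)$, and use $\langle Y\rangle'+\langle Y\rangle=-\operatorname{Re}(\bar E(J+G))$. This yields
$$\tfrac12\mathcal V'+\mathcal V=\operatorname{Re}\Big[\bar J\Big((r^2n+\langle Y\rangle)E-(J+G)'-(J+G)\Big)\Big].\tag{15}$$

**Ancient solutions.** Here $J=E'$ and $J+G=2E'+E$. The right side of (15) is
$$\operatorname{Re}\big[\bar E'\big((r^2-1-|E|^2)E-2E''-3E'\big)\big],$$
which gives the identity in (a). Consequently $\mathcal V+|E'|^2$ is integrable at $-\infty$. Since $E'$ is Lipschitz, it tends to zero there.

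By Lemma 1(5), every limit point of $E$ at $-\infty$ is a constant solution. For constant $E$, equation (4) gives
$$P=\frac{(1-i\Delta)E}{1+\Delta^2+|E|^2},\qquad\Pi=\frac E{\sqrt{1+|E|^2}} .$$
The constant solutions are therefore $E=0$ and $|E|=E_*$.

Choose times tending to $-\infty$ along which $\mathcal V\to0$ and $E$ converges to some $E_{-\infty}$. The identity in (a) gives $\Psi(E(s))\le\Psi(E_{-\infty})\le\Psi(0)$, so $|E|\le\sqrt2E_*$. If $\inf|E|>0$, then $\Psi(E_{-\infty})=0$, and $|E|\equiv E_*$.

**Forward solutions.** Now $\operatorname{Re}(\bar JE)=(1+\alpha)\operatorname{Re}(\bar EE')$, and
$$(J+G)'+(J+G)=\frac{2J'}{1+\alpha}+3J+E+O\big(\alpha(|J|+|E|)\big).$$
By (15), the function $\mathcal L=\frac12\mathcal V+|J|^2/(1+\alpha)+(1+\alpha)\Psi(E)$ satisfies
$$\mathcal L'\le-\mathcal V-3|J|^2+Ce^{-s}(1+\mathcal L).$$
Both $C$ and $\mathcal L(0)$ depend only on $r$, $\kappa$ and $|E(0)|$. Gronwall's inequality bounds $\mathcal L$, and hence $E$. It also gives $\int|J|^2<\infty$, so $E'\to0$. As above, every limit point of $E$ is a constant solution. By continuity, $|E|$ tends to $0$ or to $E_*$.

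It remains to exclude $E\to0$ when $r>1$ and $E(0)\ne0$. Let $y(s)=\int_0^se^{-(s-u)}|E(u)|^3du$. The balance of actions gives
$$|E(s)|\ge e^{-s/2}|E(0)|,\qquad r\,|\mathcal C[E]|\le y .$$
So $|E|'\ge c|E|-y/2$ for large $s$, with $c>0$. Since $E$ is bounded, integrating from $s$ to $\infty$ gives $|E(s)|\le C\sup_{u\ge s}y(u)$.

Suppose $E\to0$, so that $y\to0$. For large $s$, this supremum is attained at $u=s$. Indeed, at an interior maximum we would have $0<y=|E|^3\le Cy^3$, which is impossible for small $y$. Therefore $|E|\le Cy$, and eventually
$$y'=-y+|E|^3\le-\tfrac34y .$$
This gives $|E|=O(e^{-3s/4})$, contradicting the lower bound. ∎

## E Proofs of Theorems 1 and 2

**Confinement.** Fix $K$ as in Proposition 2, and consider solutions of (5) with $\max_j|Z_j|\le K$. Suppose that no forward solution with the given initial value, and no ancient solution, reaches $K$. Then $t_*=\infty$ for small $\varepsilon$.

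Otherwise, take a sequence of finite exit times. If $\varepsilon t_*$ stays bounded, a subsequence gives a forward solution that reaches $K$. If $\varepsilon t_*\to\infty$, shifting by $t_*$ gives an ancient solution that reaches $K$.

*Proof of Theorem 1.* By (5) and Lemma 1(1), for small $K$,
$$\Big||Z_j|'-\tfrac12(r_jn-1)|Z_j|\Big|\le C\sup_{u\le s}|Z_j(u)|^3 .\tag{16}$$

(a) The linear rate is negative and bounded away from zero. For small $K$, forward solutions therefore satisfy $\sup|Z_j|\le|Z_j(0)|+\frac12\sup|Z_j|$. Ancient solutions satisfy $\sup|Z_j|\le\frac12\sup|Z_j|$, and so vanish. Confinement applies when $x_0$ is small. Every late-time limit is then an ancient solution, so $Z\to0$.

(b) Let $\mathcal G(s)=\exp\int_0^s\frac12(r_jn-1)$ and $z_0=|Z_j(0)|>0$. Since $r_j>1$, we have $\mathcal G\asymp e^{(r_j-1)s/2}$.

Suppose a forward solution stays bounded by $K$ forever. As long as $|Z_j|/\mathcal G$ lies in $[z_0/2,2z_0]$, (16) bounds its total change by
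$$Cz_0^3\int_0^s\mathcal G^2\le Cz_0^3\,\mathcal G(s)^2\le Cz_0K^2 .$$
For small $K$, independent of $z_0$, this is at most $z_0/4$. The ratio therefore never leaves the interval, and $|Z_j|\to\infty$, a contradiction.

By compactness, $\varepsilon t_*$ is bounded as $\varepsilon\to0$. At the exit, $\max(|\tilde x_{t_*}|,|\tilde x_{t_*-1}|)$ is at least a fixed multiple of $K$. ∎

*Proof of Theorem 2.* There are no sum resonances, so $K$ may be arbitrarily large. A mode with $r_j=0$ satisfies $|Z_j|'=-|Z_j|/2$. Every other mode obeys (6), and Theorem 3 bounds its forward and bounded ancient solutions independently of $K$. Confinement with a large $K$ gives $t_*=\infty$, and hence the bound on increments at all times.

If $r_j\le1$, every bounded ancient solution vanishes, so $Z_j\to0$ at late times.

Let $r_j>1$. Suppose that $\big||E|-E_*\big|>\epsilon_0$ along a late-time sequence, where $0<\epsilon_0<E_*$. Pass to a subsequence with a forward limit. By Theorem 3(b), the modulus of this limit stays within $\epsilon_0/2$ of $E_*$ after some time $s_0$.

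Let $t_\varepsilon$ be the first step after $s_0/\varepsilon$ at which the deviation exceeds $\epsilon_0$. Locally uniform convergence forces $\varepsilon t_\varepsilon\to\infty$. Shifting by $t_\varepsilon$ gives a bounded ancient solution with $|E|\ge E_*-\epsilon_0>0$ throughout, and with deviation $\epsilon_0$ at its final time. This contradicts Theorem 3(a).

Finally, $2|Z_j|=|E|/|\gamma_j|$. ∎

## F Explicit Networks

In the network of section 2, $a_*=(b,-b)$. Let $e_\pm=(1,\pm1)/\sqrt2$. At the teacher,
$$\nabla_uf=\frac{e_++\tanh(bv/2)\,e_-}{\sqrt2},\qquad\nabla_u^2f=\phi''(bv)\,I,\qquad\nabla_af=v\,\nabla_uf .$$
In the basis $e_\pm$ we get
$$A=\tfrac12\operatorname{diag}(1,c^2),\qquad H=\tfrac12\operatorname{diag}(1,\tilde c^2),\qquad B=\sigma^2A,$$
where $\tilde c^2=\mathbb E[v^2\tanh^2(bv/2)]$. Chebyshev's association inequality gives $\frac12<c\le\tilde c<1$.

Differentiating $A(a,0)$ in a direction $e$ gives
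$$T^e=\mu\,\big(e\,e_-^\top+e_-e^\top+\langle e,e_-\rangle I\big),\qquad\mu=\tfrac1{\sqrt2}\,\mathbb E\big[v\,\phi''(bv)\tanh(bv/2)\big]>0 .$$
Thus $T^+_{+-}=\mu$ and $T^-_{+-}=0$.

As $\eta\to0$, in units of $\sqrt{\eta/2}$, the frequencies tend to
$$\Omega_+=1,\qquad\Omega_-=\tilde c,\qquad\omega_+=\sqrt\lambda,\qquad\omega_-=c\sqrt\lambda .$$
Since $\lambda\ge1$ and $2c>1$, there is no sum resonance. Also $\Omega_-<\Omega_+<2\Omega_-$. The only resonance belongs to mode $+$, and its location tends to $\lambda_0=(1-c)^{-2}$. Assumptions 1–4 therefore hold for small $\eta$, and (3) gives
$$r_+=\big(1+o(1)\big)\,\frac{\pi\mu^2\lambda_0^2\,\nu(\lambda_0)}{\sqrt2\,c}\cdot\frac{\eta^{3/2}\sigma^2\delta}{(1-\beta)^2}\qquad(\eta\to0).$$

For a torus of dimension $q$, take $q$ outputs with independent label noises of variance $\sigma^2$. Let output $i$ be a copy of this network with its own signal, hidden units and teacher weight $b_i$, multiplied by a fixed positive scale. The matrices $H$ and $A$ are block diagonal, and each $T^j$ is supported in its own block.

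Choose the $b_i$ distinct, with each $c_i>1/2$, and choose $\nu$ positive at each $(1-c_i)^{-2}$. For generic output scales and small $\eta$, Assumptions 1–4 hold, with exactly $q$ resonant modes. All of them are above threshold for large $\tau$. Their frequencies vary independently with the output scales, so they can be chosen rationally independent together with $2\pi$.
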